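# Affine scaling interior Levenberg–Marquardt method for convex-constrained equations under a local error bound: fast convergence at the boundary for tame and hyperbolic barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $H(x)=0$, $x\in\Omega$, where the closed convex set $\Omega$ is given by a self-concordant barrier. We assume that $H$ has a quadratic linearization error and satisfies a local error bound on $\Omega$. Solutions may be nonisolated and may lie anywhere on the boundary. We propose a strictly feasible Levenberg–Marquardt method that solves only linear systems. It needs an interior point, an upper bound $\kappa$ on the constants of the problem, and a starting point with small residual. If the gradient of the barrier is definable in an o-minimal structure, the iterates converge Q-superlinearly, and $k$ iterations use at most $3k+O(1)$ linear systems. If the barrier is the negative logarithm of a function that is smooth across the boundary, they converge Q-quadratically, eventually with one linear system per iteration. For a hyperbolic barrier of degree $r$, such as that of an $r\times r$ linear matrix inequality, residual $\varepsilon$ is reached with $O(r^{3/2}\ln\kappa+r\ln\ln(1/\varepsilon))$ linear systems, however degenerate the solution is. Some hypothesis on the barrier is necessary: for general self-concordant barriers, no deterministic method based on barrier evaluations can guarantee more than a linear rate.

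*MSC:* 65H10; 65K05; 90C22; 90C30; 90C51

*Keywords:* Constrained equation; Levenberg–Marquardt method; Affine scaling; Self-concordant barrier; Hyperbolic polynomial; Error bounds

## 1. Introduction

This paper is concerned with the constrained system

$$H(x)=0,\qquad x\in\Omega. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$ is closed and convex with nonempty interior, and $H:\Omega\to\mathbb R^m$ is continuous. The solution set is denoted by $X^*$. In place of nonsingularity we use the error bound $\operatorname{dist}(x,X^*)\le\kappa\|H(x)\|$, required only at *feasible* points near a solution.

Kanzow, Yamashita and Fukushima [10], extending [17], proved that the constrained Levenberg–Marquardt method converges quadratically under this condition. Each of its iterations solves a convex program over $\Omega$, as does the LP-Newton method [5]. The projected method in [10] needs only a linear system and a projection, but its analysis requires the error bound at infeasible points too. This forces the constrained and unconstrained solution sets to agree locally. Under a weaker pair of error bounds, Behling et al. [2] obtain a linear rate. The bundle method of Charisopoulos and Davis [3] is superlinear with up to $n$ linear systems per step, under a semismoothness estimate that is uniform along the solution set.

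Zhu [18] proposed to let an affine scaling matrix take the place of the constraint, so that a step costs one linear system and stays strictly feasible. For a box, he stated convergence of order $1.5$ at nondegenerate solutions. However, the gradient of $\frac12\|H\|^2$ vanishes on $X^*$, so a solution is nondegenerate in the sense of [18, Definition 2.1] only if it is an interior point. This leaves the main question open: can affine scaling replace the constraint when the constraint is active? The question is hardest for curved sets, which have no finite list of active sets to guess from.

We answer it for sets given by a $\vartheta$-self-concordant barrier $\phi$. Our Assumptions (A1)–(A3) consist of the three inequalities of [18, (4.1)–(4.3)], an interior point, a known bound $\kappa$ on the constants, and a small initial residual. Under them, a single algorithm has the following properties.

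1. For every barrier it converges to a solution, and reaches residual $\varepsilon$ with $O(\sqrt\vartheta\ln(1/\varepsilon))$ linear systems (Theorem 3.1).
2. If $\nabla\phi$ is definable in an o-minimal structure, it converges Q-superlinearly, with at most $3k+O(1)$ linear systems in $k$ iterations. If the structure is polynomially bounded, $C(\phi,\kappa)\ln\ln(1/\varepsilon)$ systems suffice (Theorem 4.2). The map $H$ need not be definable.
3. If $\phi=-\alpha\ln p$ with $p$ smooth near the limit, it converges Q-quadratically and eventually solves one linear system per iteration (Theorem 4.4).
4. If $\phi$ is hyperbolic of degree $r$, then $O(r^{3/2}\ln\kappa+r\ln\ln(1/\varepsilon))$ systems suffice, with an absolute constant (Theorem 4.6). The bound does not depend on the rank or the smallest positive eigenvalue of any solution.

Theorem 4.8 shows that for general barriers a linear rate is the best that a deterministic method can guarantee from barrier evaluations.

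The step appends to the linearization of $H$ the Euler identity that $\phi$ would satisfy if it were logarithmically homogeneous about the solution. The idea of predicting a solution from this identity is due to Nesterov and Tunçel [14]. They treat linear conic programs with a unique sharp dual solution and a barrier of negative curvature, and they assume that the error in the identity is bounded along the central path. We prove bounds on this error at every boundary point, and we use the identity in the least squares sense, which permits nonisolated solutions.

Central paths of degenerate convex programs have been studied by algebraic and o-minimal methods in [1,7,12]. Our arguments do not follow a limiting central path, since $H$ is an arbitrary nonlinear map and $X^*$ need not be convex. The idea of charging slow steps to finitely many critical scales is in the spirit of Vavasis and Ye [16].

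Section 2 describes the algorithm. Section 3 proves convergence and the estimates that hold for every barrier. Section 4 establishes the rates and the lower bound.

*Notations*: $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B(x,\rho)$ is the closed ball. For $y\in\operatorname{int}\Omega$ we write $\|h\|_y=(h^{\mathrm T}\nabla^2\phi(y)h)^{1/2}$.

## 2. Algorithm

Throughout, $\phi$ is a $\vartheta$-self-concordant barrier for $\Omega$, with $\vartheta\ge1$. That is, $\phi$ is convex and $C^3$ on $\operatorname{int}\Omega$, tends to $+\infty$ at the boundary, and satisfies

$$|D^3\phi(y)[h_1,h_2,h_3]|\le2\|h_1\|_y\|h_2\|_y\|h_3\|_y,\qquad |\nabla\phi(y)^{\mathrm T}h|\le\sqrt\vartheta\,\|h\|_y .$$

We use three standard facts; see [13, Chapters 2 and 3] and [15, Section 2.4].

**(F1)** If $\|h\|_y\le1$, then $y+h\in\Omega$. If $\theta=\|h\|_y<1$, then $y+h\in\operatorname{int}\Omega$ and $(1-\theta)^2\nabla^2\phi(y)\preceq\nabla^2\phi(y+h)\preceq(1-\theta)^{-2}\nabla^2\phi(y)$.

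**(F2)** If $\mathbb B(y,\rho)\subset\Omega$, then $\|\nabla\phi(y)\|\le\vartheta/\rho$ and $\|h\|_y\le4\vartheta\|h\|/\rho$ for all $h$.

**(F3)** Let $G$ be a closed convex set with a $\vartheta'$-self-concordant barrier, let $\mathbb B(v,\rho)\subset G\subset\mathbb B(v,\rho')$, and let $0<\gamma<1$. Started at $v$, the barrier method finds an interior point at which a given linear function exceeds its minimum by at most $\gamma$ times its range on $G$. It solves $O(\sqrt{\vartheta'}\ln(2\vartheta'\rho'/(\gamma\rho)))$ linear systems.

For $y\in\operatorname{int}\Omega$ and $z\in\Omega$, define the *Euler defect*

$$E(y,z)=\nabla^2\phi(y)(y-z)+\nabla\phi(y). \tag{2.1}$$

It vanishes if $\Omega$ is a cone with apex $z$ and $\phi$ is logarithmically homogeneous about $z$. We regard $E(y,w)=0$ as an approximate linear equation for an unknown solution $w$.

Fix $e\in\operatorname{int}\Omega$. At an iterate $x_k$, let $V_k=V(x_k)$ be the Jacobian of $H$, and put

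$$H_k=H(x_k),\qquad\delta_k=\|H_k\|,\qquad y_k=x_k+\delta_k(e-x_k),\qquad S_k=\delta_k^2\nabla^2\phi(y_k).$$

Thus the scaling matrix $S_k$ is computed at a point that has been moved inward by an amount proportional to the residual. Consider the affine map

$$R_k(w)=\begin{pmatrix}H_k+V_k(w-x_k)\\-\delta_k^2E(y_k,w)\end{pmatrix}.$$

For $s>0$ and $0<\tau\le1$, the *trial point* $x_k(s,\tau)$ is defined by

$$w=\operatorname*{argmin}_{v\in\mathbb R^n}\big\{\|R_k(v)\|^2+s^2\|v-x_k\|^2\big\},\qquad x_k(s,\tau)=w+\tau(e-w). \tag{2.2}$$

Computing it amounts to solving one linear system,

$$(V_k^{\mathrm T}V_k+S_k^2+s^2I)(w-x_k)=-V_k^{\mathrm T}H_k+\delta_k^2S_kE(y_k,x_k).$$

We say that a point $x^+$ *passes the test* $(a,\sigma)$ if

$$x^+\in\operatorname{int}\Omega,\qquad\|x^+-x_k\|\le a\delta_k,\qquad\|H(x^+)\|\le\sigma\delta_k .$$

The conditions are checked in this order, so $H$ is evaluated only at interior points.

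**Algorithm**

**Initialization step**

Choose $e,x_0\in\operatorname{int}\Omega$ and $\kappa\ge\max\{10,\vartheta\}$. For $i=0,1,2,\dots$ set

$$\sigma_i=\kappa^{-8\cdot2^i},\qquad a_i=2\kappa+1-2^{-i}.$$

Set $M_0=1$, $\ell_0=0$ and $k=0$.

**Main step**

1. If $\delta_k=0$, stop.
2. If $x_k(M_k\delta_k,M_k^2\delta_k^2)$ passes the test $(2\kappa+2,M_k^3\delta_k)$, take it as $x_{k+1}$, set $M_{k+1}=M_k$ and $\ell_{k+1}=\ell_k$, and go to step 5. Otherwise set $M_{k+1}=2M_k$.
3. For $i=\ell_k+1,\ell_k,\dots,1$ in turn: if $x_k(\sigma_i^3,\sigma_i\delta_k/\kappa^3)$ passes the test $(a_i,\sigma_i)$, take it as $x_{k+1}$, set $\ell_{k+1}=i$, and go to step 5.
4. By the barrier method, minimize $\|H_k+V_k(w-x_k)\|$ over $\Omega\cap\mathbb B(x_k,2\kappa\delta_k)$ to within $\sigma_0\delta_k/2$. Take the resulting interior point as $x_{k+1}$, and set $\ell_{k+1}=0$.
5. Increase $k$ by one and return to step 1.

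If $x_{k+1}$ comes from step 3 or step 4, we say that iteration $k$ *ends at level* $\ell_{k+1}$.

**Remark 1.** For the nonnegative orthant and its logarithmic barrier, the second block of $R_k(w)$ has components $(\delta_k/(y_k)_j)^2w_j$. It pulls the components of size $O(\delta_k)$ towards zero and hardly affects the large ones. Formula (2.2) has a similar effect on a general set, without identifying a face or computing a projection.

**Remark 2.** Step 2 aims at a quadratic rate. Step 3 adapts to the unknown size of the Euler defect. Step 4 is a safeguard, which under the hypotheses of Theorems 4.2, 4.4 or 4.6 is used only finitely often.

## 3. Convergence analysis

Let $\mathcal B=\mathbb B(x_0,4\kappa\delta_0)$. We make the following assumptions, with some $L\ge0$.

**Assumption (A1).** For all $x,x'\in\Omega\cap\mathcal B$,

$$\|H(x')-H(x)-V(x)(x'-x)\|\le L\|x'-x\|^2,\quad\|V(x)\|\le\kappa,\quad\|H(x')-H(x)\|\le\kappa\|x'-x\|.$$

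**Assumption (A2).** For all $x\in\Omega\cap\mathcal B$, $\operatorname{dist}(x,X^*)\le\kappa\|H(x)\|$.

**Assumption (A3).** $\mathbb B(e,1/\kappa)\subset\Omega$, $\mathcal B\subset\mathbb B(e,\kappa)$, and $(1+L)\delta_0\le\kappa^{-16}$.

Suppose that $H$ has a Lipschitz Jacobian and satisfies the error bound on $\Omega$ near some $x^*\in X^*$. Then, for any $e$ and any sufficiently large $\kappa$, these assumptions hold for all interior $x_0$ close enough to $x^*$. The exponents of $\kappa$ have not been optimized.

Like [18, (4.2)], Assumption (A1) forces differentiability at interior points, so we do not cover arbitrary semismooth maps. Nonsmooth equations $G(x)-P_{\mathcal C}(G(x))=0$ are covered through a slack variable. Here $G$ has a Lipschitz Jacobian, and $P_{\mathcal C}$ is the projection onto a convex set with a barrier. One solves $G(x)-v=0$ on $\Omega\times\mathcal C$. An error bound for the first equation gives one for the second, because $\operatorname{dist}(G(x),\mathcal C)\le\|G(x)-v\|$ and $G$ is locally Lipschitz.

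In the complexity statements for the algorithm, $0<\varepsilon<\delta_0$. If it stops, $\bar x$ denotes its last iterate. Statements about rates refer to infinite runs.

**Theorem 3.1.** *Under (A1)–(A3), the algorithm is well defined, and its iterates converge to a point $\bar x\in X^*$. Moreover,*

$$\delta_{k+1}\le\sigma_0\delta_k,\qquad M_k^3\delta_k\le\delta_k^{1/2},\qquad\delta_k/\kappa\le\|x_k-\bar x\|\le3\kappa\delta_k . \tag{3.1}$$

*Steps 2 and 3 solve at most $3k$ linear systems in the first $k$ iterations, and each use of step 4 solves $O(\sqrt\vartheta\ln\kappa)$. Residual $\varepsilon$ is reached with $O(\sqrt\vartheta\ln(1/\varepsilon))$ linear systems. The implied constants are absolute.*

**Proof.** Suppose inductively that $x_k\in\operatorname{int}\Omega$, $\delta_k\le\sigma_0^k\delta_0$ and $\mathbb B(x_k,4\kappa\delta_k)\subset\mathcal B$. By (A3) and convexity,

$$\mathbb B(y_k,\delta_k/\kappa)\subset\Omega,\qquad\|y_k-x_k\|\le\kappa\delta_k . \tag{3.2}$$

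Since $M_k\le2^k$, we have $M_k^6\delta_k\le1$. Hence $M_k^3\delta_k\le\delta_k^{1/2}\le\sigma_0$, and a point accepted in step 2 or step 3 satisfies $\delta_{k+1}\le\sigma_0\delta_k$.

For step 4, minimize $t$ over

$$G=\{(w,t):w\in\Omega,\ \|w-x_k\|\le2\kappa\delta_k,\ \|H_k+V_k(w-x_k)\|\le t\le4\kappa^2\delta_k\}.$$

Adding the standard barriers for the ball, the second-order cone and the half-space to $\phi$ gives a $(\vartheta+4)$-self-concordant barrier for $G$. By (3.2), $G$ contains the ball of radius $\delta_k/\kappa$ about $(y_k,2\kappa^2\delta_k)$. Its diameter is at most $5\kappa^2\delta_k$. Thus (F3), with $\gamma=\sigma_0/(8\kappa^2)$, gives the stated cost.

A solution nearest to $x_k$ is within distance $\kappa\delta_k$, so the minimum is at most $L\kappa^2\delta_k^2$. Therefore

$$\delta_{k+1}\le L\kappa^2\delta_k^2+\tfrac12\sigma_0\delta_k+4L\kappa^2\delta_k^2\le\sigma_0\delta_k .$$

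In all cases $\|x_{k+1}-x_k\|\le(2\kappa+2)\delta_k$. Hence $\mathbb B(x_{k+1},4\kappa\delta_{k+1})\subset\mathbb B(x_k,4\kappa\delta_k)$, which completes the induction. Summing the step lengths proves convergence to a solution and the last inequality in (3.1). The Lipschitz bound gives $\delta_k\le\kappa\|x_k-\bar x\|$.

In iteration $j$, step 3 solves at most $\ell_j+2-\ell_{j+1}$ systems. These numbers sum to at most $2k$ over $j<k$, and step 2 adds $k$. Finally, $\delta_k\le\kappa^{-8k-16}$, so at most $\ln(1/\varepsilon)/(8\ln\kappa)$ iterations are needed. □

We compare each trial point with the limit $\bar x$, rather than with the nearest solution. This allows us to examine the boundary at one fixed point. Put

$$\eta_k=\delta_k\|E(y_k,\bar x)\|+9L\kappa^2\delta_k .$$

By (A1), (A3), (3.1) and (3.2),

$$\|R_k(\bar x)\|\le\eta_k\delta_k,\qquad\|y_k-\bar x\|\le4\kappa\delta_k,\qquad\eta_k\le\delta_k\|E(y_k,\bar x)\|+\delta_k/\delta_0 . \tag{3.3}$$

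Assumptions (A1)–(A3) remain in force in the lemmas that concern the iterates.

**Lemma 3.2.** *Let $s\ge\eta_k$, let $w$ and $x^+=x_k(s,\tau)$ be given by (2.2), and put $h=w-\bar x$. Then:*

(a) $\|h\|\le7\kappa\delta_k$ *and* $\|S_kh\|\le4\kappa s\delta_k$.

(b) $\|x^+-x_k\|\le\|\bar x-x_k\|+(\eta_k/s)\delta_k+\kappa\tau$.

(c) *If $\kappa\operatorname{dist}(w,\Omega)<\tau$, then $x^+\in\operatorname{int}\Omega$. If also $\|x^+-x_k\|\le3\kappa\delta_k$, then $\|H(x^+)\|\le4\kappa s\delta_k+\kappa^2\tau$.*

**Proof.** Comparing $w$ with $\bar x$ in (2.2), as in [17], gives

$$\|R_k(w)\|^2+s^2\|w-x_k\|^2\le\eta_k^2\delta_k^2+s^2\|\bar x-x_k\|^2 .$$

Consequently

$$\|w-x_k\|\le\|\bar x-x_k\|+(\eta_k/s)\delta_k\le4\kappa\delta_k,\qquad\|R_k(w)\|\le(3\kappa+1)s\delta_k .$$

Since $S_kh$ is the second block of $R_k(w)-R_k(\bar x)$, (a) follows. Also $w\in\mathcal B$, so $\|x^+-w\|\le\kappa\tau$, which gives (b).

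For (c), write $w=w'+v$ with $w'\in\Omega$ and $\|v\|<\tau/\kappa$. Then

$$x^+=(1-\tau)w'+\tau\big(e+(1-\tau)v/\tau\big).$$

The point in the last parentheses is interior by (A3), and hence so is $x^+$. Finally,

$$\|H(x^+)\|\le\|R_k(w)\|+\kappa\|x^+-w\|+9L\kappa^2\delta_k^2\le(3\kappa+2)s\delta_k+\kappa^2\tau .\qquad\square$$

The next lemma shows that the level can fail to rise only when $\eta_k$ is large.

**Lemma 3.3.** *If iteration $k$ ends at a level $i\le\ell_k$, then $\eta_k>\sigma_i^7$.*

**Proof.** The trial at level $i+1$ was made and rejected. Its parameters were $s=\sigma_i^6$ and $\tau=\sigma_i^2\delta_k/\kappa^3$. Suppose that $\eta_k\le\sigma_i^7$. We show that this trial passes its test.

The step actually taken has length at most $a_i\delta_k$, and $\delta_{k+1}\le\sigma_i\delta_k$. By (3.1),

$$\|\bar x-x_k\|\le(a_i+3\kappa\sigma_i)\delta_k . \tag{3.4}$$

Since $4\kappa\sigma_i\le2^{-i-1}$, Lemma 3.2(b) gives

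$$\|x^+-x_k\|\le(a_i+4\kappa\sigma_i)\delta_k\le a_{i+1}\delta_k .$$

Next, Lemma 3.2(a) gives $\|h\|_{y_k}^2=\delta_k^{-2}h^{\mathrm T}S_kh\le28\kappa^2s$. Thus $\|h\|_{y_k}\le\theta$, where $\theta=6\kappa\sigma_i^3\le1$. By (F1) and convexity,

$$w+\theta(y_k-\bar x)=(1-\theta)\bar x+\theta(y_k+h/\theta)\in\Omega .$$

Hence $\kappa\operatorname{dist}(w,\Omega)\le24\kappa^3\sigma_i^3\delta_k<\tau$, because $24\kappa^6\sigma_i<1$. By Lemma 3.2(c), $x^+$ is interior and

$$\|H(x^+)\|\le(4\kappa\sigma_i^6+\sigma_i^2/\kappa)\delta_k\le\sigma_{i+1}\delta_k .$$

This contradicts the rejection. □

**Lemma 3.4.** *Fix $i\ge0$ and $N,C\ge1$. Suppose that the set $\{\ln\delta_k:\eta_k>\sigma_i^7\}$ is covered by $N$ intervals, each of length at most $C\ln(1/\sigma_i)$. Then at most $1+N(C+1)$ iterations of the whole run end at level $i$.*

*If this holds for every $i$ with the same $N$ and $C$, residual $\varepsilon$ is reached with*

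$$O\big(NC(\sqrt\vartheta\ln\kappa+\ln\ln(1/\varepsilon))\big)$$

*linear systems, where the implied constant is absolute.*

**Proof.** Let $k_1<k_2<\cdots$ be the iterations that end at level $i$. Whenever $k_{q+1}$ exists, let $j_q$ be the first iteration after $k_q$ that ends at a level at most $i$. Then $k_q<j_q\le k_{q+1}$ and $\ell_{j_q}\ge i$. Lemma 3.3 gives $\eta_{j_q}>\sigma_i^7$.

Since $j_q\le k_{q+1}<j_{q+1}$, we have $\delta_{j_{q+1}}\le\sigma_i\delta_{j_q}$. Each covering interval therefore contains at most $C+1$ of the numbers $\ln\delta_{j_q}$. This proves the first assertion.

For the second, consider the iterations with $\delta_{k+1}>\varepsilon$. Those accepted in step 2 satisfy $\delta_{k+1}\le\delta_k^{3/2}$, so there are $O(\ln\ln(1/\varepsilon))$ of them. Each of the others ends at a level with $\sigma_i>\varepsilon$, and there are $O(\ln\ln(1/\varepsilon))$ such levels. Step 4 is level $0$ and is used $O(NC)$ times. The costs in Theorem 3.1 finish the proof. □

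## 4. The local convergence

By Lemma 3.4, it remains to bound the set of scales on which the Euler defect is large. This is a question about the barrier alone.

### 4.1. Tame barriers

We call $\phi$ *tame* if $\nabla\phi$ is definable in an o-minimal structure on the real field. We call it *polynomially tame* if the structure can be chosen polynomially bounded, meaning that every definable function of one variable grows at most like a power at infinity.

Barriers built from polynomials, exponentials and logarithms are tame. Examples are the exponential cone barrier and the quantum relative entropy barriers of [6]. Barriers with semialgebraic gradient are polynomially tame.

We use two facts from [4]. First, definability is preserved by first-order formulas, in particular by derivatives and suprema. Second, the members of a definable family of subsets of $\mathbb R$ are unions of a uniformly bounded number of intervals, where points count as intervals.

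For $z\in\Omega$ and $t>0$, put

$$\omega(z,t)=\sup\{t\|E(z+tu,z)\|:\ \|u\|\le4\kappa,\ \mathbb B(z+tu,t/\kappa)\subset\Omega\},$$

with $\sup\emptyset=0$. Let $W(z,\eta)=\{t>0:\omega(z,t)>\eta\}$. The *logarithmic length* of a set $W\subset(0,\infty)$ is $\int_Wdt/t$.

**Lemma 4.1.** *Let $\phi$ be tame. There are $N$ and $C$, depending only on $\phi$ and $\kappa$, with the following property. For all $z\in\Omega$ and $0<\eta\le1/2$, the set $W(z,\eta)$ is a union of at most $N$ intervals, each of logarithmic length at most $C\eta^{-n-1}$. If $\phi$ is polynomially tame, this bound can be replaced by $C\ln(1/\eta)$.*

**Proof.** The sets $W(z,\eta)$ form a definable family, which gives $N$. All constants below depend only on $\phi$ and $\kappa$.

For $\|u\|\le5\kappa$, let $T_u=\{t>0:\mathbb B(z+tu,t/(2\kappa))\subset\Omega\}$. By convexity this set is empty or an interval. On it, the function $g(t)=t\nabla\phi(z+tu)$ satisfies

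$$\|g(t)\|\le2\kappa\vartheta,\qquad g'(t)=E(z+tu,z),$$

where the bound comes from (F2). Uniformly in $z$ and $u$, the interval $T_u$ splits into a bounded number of intervals on which every component of $g'$ has constant sign. Therefore

$$\int_{T_u}\|E(z+tu,z)\|\,dt\le C_1 . \tag{4.1}$$

For fixed $t$, write $\psi(u)=\phi(z+tu)$, so that

$$tE(z+tu,z)=\nabla^2\psi(u)u+\nabla\psi(u).$$

By (F2) and self-concordance, the second and third derivatives of $\psi$ are uniformly bounded on the convex set $\{u:\|u\|\le5\kappa,\ t\in T_u\}$. Hence $tE(z+tu,z)$ is Lipschitz in $u$ on this set, with a constant $C_2$.

Let $c=\min\{1/(2\kappa),1/(2C_2)\}$. If $t\in W(z,\eta)$, that set contains a ball of radius $c\eta$ on which $t\|E(z+tu,z)\|\ge\eta/2$. Integrating (4.1) over $u$ gives

$$\frac\eta2\operatorname{vol}\mathbb B(0,c\eta)\int_{W(z,\eta)}\frac{dt}t\le C_1\operatorname{vol}\mathbb B(0,5\kappa).$$

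This is the first bound. It shows that

$$\rho(\eta)=\sup\big(\{1\}\cup\{t_2/t_1:\ z\in\Omega,\ 0<t_1\le t_2,\ [t_1,t_2]\subset W(z,\eta)\}\big)$$

is finite. The function $\rho$ is definable and nonincreasing. In a polynomially bounded structure it follows that $\rho(\eta)\le\eta^{-C}$ on $(0,1/2]$ for some $C$. □

**Theorem 4.2.** *Assume (A1)–(A3), and let $\phi$ be tame. Then $x_k\to\bar x$ Q-superlinearly, and the first $k$ iterations solve at most $3k+C$ linear systems. If $\phi$ is polynomially tame, residual $\varepsilon$ is reached with at most $C\ln\ln(1/\varepsilon)$ linear systems. The constant $C$ depends only on $\phi$ and $\kappa$.*

**Proof.** By (3.2) and (3.3), $\eta_k\le\omega(\bar x,\delta_k)+\delta_k/\delta_0$. Thus $\eta_k>\sigma_i^7$ implies

$$\delta_k\in W(\bar x,\sigma_i^8)\cup[\sigma_i^8\delta_0,\delta_0].$$

By Lemmas 4.1 and 3.4, the number of iterations that end at level $i$ is bounded in terms of $\phi$, $\kappa$ and $i$. For $i=0$, together with Theorem 3.1, this gives the count $3k+C$.

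An iteration that ends at level $i$ has $\delta_{k+1}/\delta_k\le\sigma_i$. One accepted in step 2 has $\delta_{k+1}/\delta_k\le\delta_k^{1/2}$. Since each level occurs finitely often, $\delta_{k+1}/\delta_k\to0$. By (3.1), the iterates converge Q-superlinearly.

In the polynomially tame case, Lemma 3.4 applies with constants independent of $i$. □

### 4.2. Logarithms of smooth functions

The proof of Lemma 3.3 loses a square root when it estimates the distance from $w$ to $\Omega$. This loss can be avoided under the following condition.

**Condition (Q).** There are $\alpha>0$ and a $C^\infty$ function $p$ on a neighborhood of $\bar x$ in $\mathbb R^n$ such that $\phi=-\alpha\ln p$ at the points of $\operatorname{int}\Omega$ in this neighborhood.

The function $p$ may vanish to any order at $\bar x$. For the usual barriers of polyhedra, second-order cones and linear matrix inequalities, Condition (Q) holds at every point.

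**Lemma 4.3.** *Under Condition (Q), there is a constant $C$ such that, for all large $k$, we have $\eta_k\le C\delta_k$ and*

$$\operatorname{dist}(\bar x+h,\Omega)\le C(\|S_kh\|+\delta_k^2)\qquad\text{whenever }\|h\|\le7\kappa\delta_k .$$

**Proof.** As $t\downarrow0$, the open sets $(\operatorname{int}\Omega-\bar x)/t$ increase to an open convex cone $T$. Put $u_k=(y_k-\bar x)/\delta_k$. These vectors are bounded, and $\mathbb B(u_k,1/\kappa)\subset\operatorname{cl}T$ by (3.2). They therefore lie in a compact convex set $Q\subset T$ with nonempty interior. By compactness, there is $c>0$ such that $\mathbb B(\bar x+tu,ct)\subset\Omega$ for all $u\in Q$ and all small $t$.

By (F2), $\phi(\bar x+tu)=O(\ln(1/t))$ for $u\in Q$, so $p$ does not vanish to infinite order at $\bar x$. Let $p_d$ be its first nonzero homogeneous Taylor term there, of degree $d\ge0$. Put

$$q_t(u)=t^{-d}p(\bar x+tu),\qquad\psi_t(u)=-\alpha\ln q_t(u)=\phi(\bar x+tu)+\alpha d\ln t .$$

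Then $q_t=p_d+O(t)$ in $C^2(Q)$. By (F2), the gradients of $\psi_t$ are uniformly bounded on $Q$, so the ratios $q_t(u)/q_t(u')$ are uniformly bounded for $u,u'\in Q$. The polynomial $p_d$ is nonnegative on $Q$ and does not vanish identically there. Hence $p_d>0$ on $Q$. With $\psi_0=-\alpha\ln p_d$, we obtain

$$\psi_t=\psi_0+O(t)\quad\text{in }C^2(Q). \tag{4.2}$$

Homogeneity gives $\nabla^2\psi_0(u)u+\nabla\psi_0(u)=0$. Therefore

$$\delta_kE(y_k,\bar x)=\nabla^2\psi_{\delta_k}(u_k)u_k+\nabla\psi_{\delta_k}(u_k)=O(\delta_k),$$

which proves the first assertion.

By (F2), every segment in $Q$ can be divided into a bounded number of pieces of length at most $1/2$ in the local norms of $\psi_t$. Then (F1) gives $\nabla^2\psi_t(u)\preceq\Gamma\nabla^2\psi_t(u')$ for $u,u'\in Q$, with $\Gamma$ independent of small $t$. The same inequality holds for $t=0$. Thus the matrices $\nabla^2\psi_0(u)$, $u\in Q$, have a common kernel $\mathcal N$, and their positive eigenvalues are bounded away from zero. Since $S_k=\nabla^2\psi_{\delta_k}(u_k)$, (4.2) yields

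$$\operatorname{dist}(h,\mathcal N)\le C_1(\|S_kh\|+\delta_k\|h\|). \tag{4.3}$$

Fix $u\in Q$, and let $v\in\mathcal N$ be small and nonzero. By (4.2),

$$\|v\|_{\bar x+tu}^2=t^{-2}v^{\mathrm T}\nabla^2\psi_t(u)v\le C_2\|v\|^2/t$$

for some $C_2>0$. For $t=C_2\|v\|^2$, (F1) gives $\bar x+tu+v\in\Omega$. Hence

$$\operatorname{dist}(\bar x+v,\Omega)\le C_2\|u\|\|v\|^2 .$$

Apply this to the orthogonal projection $v$ of $h$ onto $\mathcal N$, and add (4.3). □

**Theorem 4.4.** *Assume (A1)–(A3) and Condition (Q). Then the trial point of step 2 is accepted for all large $k$. Each of these iterations solves exactly one linear system, and $x_k\to\bar x$ Q-quadratically.*

**Proof.** Suppose that this trial is rejected infinitely often, so that $M_k\to\infty$. Consider a large $k$ at which it is rejected. Its parameters are $s=M_k\delta_k$ and $\tau=M_k^2\delta_k^2$. Lemma 4.3 gives $\eta_k/s\to0$, and (3.1) gives $\tau/\delta_k\to0$.

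The iteration ends at some level $i$. Inequality (3.4) uses only this fact, and it gives $\|\bar x-x_k\|\le(2\kappa+\frac32)\delta_k$. By Lemma 3.2(b), $\|x^+-x_k\|\le(2\kappa+2)\delta_k$ for large $k$.

Lemmas 3.2(a) and 4.3 give $\operatorname{dist}(w,\Omega)=O(M_k\delta_k^2)=o(\tau)$. By Lemma 3.2(c), $x^+$ is interior and $\|H(x^+)\|=O(M_k^2\delta_k^2)$. This is at most $M_k^3\delta_k^2$ for large $k$. The trial therefore passes its test, which is a contradiction.

Hence $M_k$ is eventually a constant $M$, and $\delta_{k+1}\le M^3\delta_k^2$. By (3.1),

$$\|x_{k+1}-\bar x\|\le3\kappa^3M^3\|x_k-\bar x\|^2 .\qquad\square$$

### 4.3. Hyperbolic barriers

The constant in Theorem 4.4 depends on the limit, and that in Theorem 4.2 is not explicit. For hyperbolic barriers we can bound the total work explicitly.

Let $A$ be an affine map from $\mathbb R^n$ into a finite-dimensional real vector space. Let $P$ be a homogeneous polynomial of degree $r$ on that space, with $P(A(e))>0$. It is *hyperbolic* if, for every $Z$, all roots of $t\mapsto P(Z-tA(e))$ are real. These roots are the *eigenvalues* of $Z$. The points with nonnegative eigenvalues form a closed convex cone $\Lambda$, and $\Phi=-\ln P$ is an $r$-self-concordant barrier for $\Lambda$ [8].

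We call $\phi=\Phi\circ A$ a *hyperbolic barrier of degree $r$* for $\Omega=A^{-1}(\Lambda)$, and we take $\vartheta=r$. The choice $P=\det$ gives linear matrix inequalities.

We use the Helton–Vinnikov theorem [9] in the form of [11], together with the fact that $P$ is hyperbolic, with the same cone, in every direction of $\operatorname{int}\Lambda$ [8].

**(F4)** For $U\in\operatorname{int}\Lambda$ and any $Y,Z$, there are real symmetric $r\times r$ matrices $\hat Y,\hat Z$ such that

$$P(t_0U+t_1Y+t_2Z)=P(U)\det(t_0I+t_1\hat Y+t_2\hat Z)$$

for all real $t_0,t_1,t_2$. The argument of $P$ belongs to $\Lambda$ exactly when the matrix on the right is positive semidefinite.

**Lemma 4.5.** *Let $\phi$ be hyperbolic of degree $r$, and let $\lambda_1,\dots,\lambda_r\ge0$ be the eigenvalues of $A(\bar x)$. Then, for every $k$,*

$$\delta_k\|E(y_k,\bar x)\|\le17\kappa^5\sum_{j:\lambda_j>0}\min\Big\{\frac{\lambda_j}{\delta_k},\frac{\delta_k}{\lambda_j}\Big\}.$$

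**Proof.** Write $\delta=\delta_k$, $Y=A(y_k)$ and $Z=A(\bar x)$. Consider the affine function

$$f(v)=D^2\Phi(Y)[Z,A(v)].$$

Since $\nabla^2\Phi(Y)Y=-\nabla\Phi(Y)$, its gradient is $-E(y_k,\bar x)$.

For $v\in\Omega$, apply (F4) to the triple $Y,Z,A(v)$. It expresses $f(v)$ as the trace of a product of two positive semidefinite matrices, so $f(v)\ge0$. As $\mathbb B(e,1/\kappa)\subset\Omega$, it follows that

$$\|E(y_k,\bar x)\|\le\kappa f(e). \tag{4.4}$$

Now apply (F4) to the triple $A(e),Y,Z$. The matrix $\hat Z$ has the eigenvalues $\lambda_j$. Let $q_j$ be corresponding orthonormal eigenvectors. Then

$$f(e)=\operatorname{tr}(\hat Y^{-1}\hat Z\hat Y^{-1})=\sum_j\lambda_j\|\hat Y^{-1}q_j\|^2 .$$

Since $Y-\delta A(e)=(1-\delta)A(x_k)\in\Lambda$, we have $\hat Y\succeq\delta I$. By (3.3) and (A3), both points $e\pm(y_k-\bar x)/(4\kappa^2\delta)$ lie in $\Omega$, so $\|\hat Y-\hat Z\|\le4\kappa^2\delta$. Hence

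$$\|\hat Y^{-1}q_j\|\le1/\delta,\qquad\lambda_j\|\hat Y^{-1}q_j\|=\|q_j+\hat Y^{-1}(\hat Z-\hat Y)q_j\|\le1+4\kappa^2 .$$

For $\lambda_j>0$, these two bounds give

$$\delta\lambda_j\|\hat Y^{-1}q_j\|^2\le(1+4\kappa^2)^2\min\{\lambda_j/\delta,\delta/\lambda_j\}.$$

Sum over $j$, and use (4.4) and $(1+4\kappa^2)^2\le17\kappa^4$. □

Thus the Euler identity is accurate except when the residual is comparable to an eigenvalue of the limit.

**Theorem 4.6.** *Assume (A1)–(A3), and let $\phi$ be hyperbolic of degree $r$. Then step 4 is used at most $17r+18$ times in the whole run, and residual $\varepsilon$ is reached with*

$$O\big(r^{3/2}\ln\kappa+r\ln\ln(1/\varepsilon)\big) \tag{4.5}$$

*linear systems. The implied constant is absolute. Eventually the convergence is Q-quadratic, with one linear system per iteration.*

**Proof.** Put $\lambda_0=\delta_0$. Since $r\le\kappa$, Lemma 4.5 and (3.3) give

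$$\eta_k\le\kappa^8\max_{0\le j\le r,\ \lambda_j>0}\exp\big(-|\ln\delta_k-\ln\lambda_j|\big).$$

We have $\kappa^8\le1/\sigma_i$. So $\eta_k>\sigma_i^7$ implies $|\ln\delta_k-\ln\lambda_j|<8\ln(1/\sigma_i)$ for some $j$. Lemma 3.4 therefore applies for every $i$, with $N=r+1$ and $C=16$. The last assertion is Theorem 4.4 with $p=P\circ A$. □

For affine equations, no good starting point is needed.

**Corollary 4.7.** *Let $\phi$ be hyperbolic of degree $r$, let $\kappa\ge\max\{10,r\}$, and suppose that $\mathbb B(e,1/\kappa)\subset\Omega\subset\mathbb B(e,\kappa/2)$. Let $H$ be affine with Lipschitz constant at most $\kappa$. Suppose that $X^*\neq\emptyset$ and that $\operatorname{dist}(x,X^*)\le\kappa\|H(x)\|$ on $\Omega$. Then, for $0<\varepsilon\le1/100$, an interior point with residual at most $\varepsilon$ can be computed from $e$ within the bound (4.5). The set $X^*$ need not meet $\operatorname{int}\Omega$.*

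**Proof.** We have $\|H\|\le\kappa^2$ on $\Omega$. Apply (F3) to minimize $t$ over $\{(w,t):w\in\Omega,\ \|H(w)\|\le t\le4\kappa^2\}$, starting at $(e,2\kappa^2)$. With $O(\sqrt r\ln\kappa)$ linear systems, this gives an interior point $x_0$ with $\delta_0\le\kappa^{-16}$. If $\delta_0>\varepsilon$, apply Theorem 4.6, whose assumptions now hold with $L=0$. □

### 4.4. General barriers

Finally, we show that self-concordance alone is not enough. A *barrier query* at a point either reports that the point is not in $\operatorname{int}\Omega$, or returns the value and all derivatives of $\phi$ there. Our algorithm makes a bounded number of such queries per linear system.

Consider the problems

$$H(\xi,\zeta)=\zeta,\qquad\Omega_a=\{(\xi,\zeta)\in\mathbb R^2:\zeta\ge|\xi-a|\},\qquad|a|\le1 .$$

Each has the unique solution $(a,0)$, and the error bound holds on $\Omega_a$ with constant $\sqrt2$.

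**Theorem 4.8.** *There is an absolute constant $c>0$ with the following property. For every deterministic method that accesses the feasible set only through barrier queries, there are $a\in[-1,1]$ and a $C^\infty$ $5$-self-concordant barrier for $\Omega_a$ such that, for every $k\ge1$, the $k$th query is infeasible or has residual at least $c^k$.*

**Proof.** Fix a smooth function $b:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has support in $(-1,1)$. Choose $\gamma>0$ such that $\gamma\sup|b^{(j)}|\le0.01$ for $j=0,1,2,3$. Put $c=\gamma/3$ and $\rho_k=c^k$.

We construct intervals $I_k=[z_k-\rho_k,z_k+\rho_k]$ and functions $\chi_k$ with $\chi_k(t)=t-z_k$ on $I_k$. Start with $z_0=0$ and $\chi_0(t)=t$. For $\theta_k\in\{-\gamma,0,\gamma\}$, set

$$z_{k+1}=z_k+\theta_k\rho_k,\qquad\chi_{k+1}(t)=\chi_k(t)-\theta_k\rho_k\,b\big((t-z_k)/\rho_k\big).$$

The three possible intervals $I_{k+1}$ are disjoint and lie in the middle half of $I_k$. In particular, $\chi_{k+1}(t)=t-z_{k+1}$ on $I_{k+1}$.

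For any choices of the $\theta_k$, the intervals shrink to a point $a$. The functions converge uniformly to a function $\chi$ with $\chi(a)=0$ and $\chi=\chi_k$ outside $I_k$. On $I_k\setminus I_{k+1}$ we have $|\chi|\le2\rho_k$. Hence, everywhere except at $a$,

$$|\chi'-1|\le0.01,\qquad|\chi\chi''|\le0.02,\qquad|\chi^2\chi'''|\le0.04 .$$

The function $f=-2\ln|\chi|$ therefore satisfies

$$|f'|\le2.02/|\chi|,\qquad f''\ge1.92/\chi^2,\qquad|f'''|\le4.4/|\chi|^3 .$$

So $f$ is a $2.5$-self-concordant barrier on each side of $a$. Consequently

$$\phi(\xi,\zeta)=f(\xi+\zeta)+f(\xi-\zeta)$$

is a $5$-self-concordant barrier for $\Omega_a$.

When the method makes its $k$th query $(\xi,\zeta)$, choose $\theta_{k-1}$ so that $I_k$ contains neither $\xi-\zeta$ nor $\xi+\zeta$. This is possible because there are three disjoint candidates. The answer is then determined by $I_k$ and $\chi_k$, and later choices do not change it. If the query is feasible, then $\xi-\zeta\le a\le\xi+\zeta$. The interval $I_k$ then lies between these two numbers, so $\zeta\ge\rho_k=c^k$. □

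Affine scaling can thus replace an active convex constraint under the error bound, without any nondegeneracy of the solution, provided that the barrier is tame or satisfies Condition (Q). Theorem 4.8 shows that such a proviso cannot simply be dropped. For nonlinear $H$ our results are local, the bound $\kappa$ must be supplied, and all counts refer to exact arithmetic. We have not tested the method numerically.
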